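\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ac}{\mathrm{ac}}

\title{\textbf{On the equicontinuity of flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Flow matching learns a velocity field by averaging conditional fields that are fixed before the target is known. Sha proposed that a topological mismatch between prior and target forces this average to jump. We determine how much discontinuity is unavoidable when the conditional path is arbitrary. Whatever the prior and the path, if the optimal fields are continuous and their ODEs determine the sample, then a jump of fixed height forms at an intermediate time as the weight $w$ of a mode tends to zero. It follows that no modulus of continuity holds for all targets, even with a constant depending on the target. In the other direction, we construct one conditional path whose optimal field is continuous up to the terminal time and generates exactly, for every target on a cube. The two results match. A modulus $\omega(r/\ell(w))$ is attainable for all discrete targets with atoms of weight at least $w$ if and only if $\int_0 dr/\omega(r)$ and $\int_0\ell(w)\,dw/w$ are both finite. In particular, the best $\beta$-H\"older constant over data sets of $n$ points grows like $(\log n)^{\beta+o(1)}$.
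\end{abstract}

\section{Introduction}

Flow matching \cite{lipman} assigns to each possible data point $y$ a path of distributions $p_t(\cdot|y)$ from the prior to $\delta_y$, with velocity $u_t(\cdot|y)$. Given a target $\mu$, it minimizes
\begin{equation}\label{eq:loss}
\mathcal L(v)=\E_{t,\;y\sim\mu,\;x\sim p_t(\cdot|y)}\,|v_t(x)-u_t(x|y)|^2,
\end{equation}
and it samples by solving the ODE of the minimizer $v^\mu$.

Sha \cite{sha} argued that $v^\mu$ must jump across a decision boundary at intermediate times when a unimodal prior is sent to a bimodal target, and suggested that the cause is topological. Theorem~1 of \cite{sha} does not hold as stated. For the prior $\mathcal N(0,\sigma_0^2I)$ and equally weighted modes $\mathcal N(\pm m,\sigma_1^2I)$, the posterior probability of the first mode is
\[
\Big(1+\exp\Big(-\frac{2t\langle x,m\rangle}{t^2\sigma_1^2+(1-t)^2\sigma_0^2}\Big)\Big)^{-1},
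\]
so the field is analytic (see also \cite{chen}). For targets without full support the standard field does blow up as $t\to1$ \cite{wan}, but this could be a defect of Gaussian paths. The question behind \cite{sha} therefore remains: \textbf{how much discontinuity is left after the best possible choice of conditional path?}

\subsection{The Rare Mode Obstruction}

Consider the targets $(1-w)\delta_a+w\delta_b$. The two conditional laws start out equal, so the mass bound for $b$ must at some time leave the support of the mass bound for $a$. If the two conditional velocities agree along the edge of that support, a trajectory that reaches the edge may either leave or stay, and the ODE does not determine the sample. If they disagree, the optimal field switches from one to the other near the edge, in a layer that becomes thinner as $w\to0$. Theorem~1 makes this precise, without assuming that densities exist or that the edge has any regularity. The topology of the prior plays no role.

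\subsection{Continuity vs.\ Equicontinuity}

Our results separate two requirements on a conditional path.

\textbf{Continuity for each target} can be achieved. Theorem~2 gives one path for which every target on a cube, however disconnected its support, has a continuous optimal field that generates it exactly. So topological mismatch does not force a jump for any individual target.

\textbf{A common modulus of continuity} cannot be achieved, even for two-point targets. Theorems~1 and~2 give an exact integral test for the rate at which the modulus must deteriorate.

\section{Theoretical Analysis}

\subsection{Problem Setup}

Fix a compact set $K\subset\R^d$, $d\ge1$, and a probability measure $p_0$ on $\R^d$. A \emph{conditional path} consists of probability measures $p_t(\cdot|y)$ and vector fields $u_t(x|y)$, for $t\in[0,1]$ and $y\in K$. They are Borel in all variables, $t\mapsto p_t(\cdot|y)$ is weakly continuous, and
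\begin{gather*}
\partial_tp_t(\cdot|y)+\nabla\cdot\big(u_t(\cdot|y)\,p_t(\cdot|y)\big)=0,\qquad p_0(\cdot|y)=p_0,\qquad p_1(\cdot|y)=\delta_y,\\
\sup_{y\in K}\int_0^1\!\!\int|u_t(x|y)|^2\,p_t(dx|y)\,dt<\infty .
\end{gather*}
The equation is meant in the sense of distributions. The condition at $t=0$ says that noise and data are coupled independently. The path need not be Gaussian, affine or smooth.

For a target $\mu$ on $K$, put $p^\mu_t=\int p_t(\cdot|y)\,\mu(dy)$, and let $P^\mu=dt\,p_t^\mu(dx)$ be the corresponding measure on $[0,1]\times\R^d$. The minimizer of \eqref{eq:loss} is determined $P^\mu$-a.e.\ by
\begin{equation}\label{eq:marginal}
v^\mu P^\mu=\int u(\cdot|y)\,P^{\delta_y}\,\mu(dy).
\end{equation}
The pair $(p^\mu,v^\mu)$ solves the continuity equation, and $v^\mu\in L^2(P^\mu)$.

We use the \emph{superposition principle} \cite[Theorem~8.2.1]{ags}. If a weakly continuous curve of probability measures $p_t$ solves the continuity equation for a Borel field $v\in L^2(dt\,p_t)$, then there is a random integral curve of $v$ on $[0,1]$ whose law at each time $t$ is $p_t$.

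\medskip\noindent\textbf{Definition.} The path is \emph{regular at $\mu$} if $v^\mu$ has a version that is continuous on $[0,1]\times\R^d$ and such that, for $p_0$-a.e.\ $z$, any two solutions of $\dot x=v_t^\mu(x)$, $x(0)=z$, agree on their common interval of definition.
\medskip

By superposition, the solution from $z\sim p_0$ then exists on $[0,1]$ almost surely, and its endpoint has law $\mu$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. To measure how close a field is to having a jump, take an open set $D\subset(0,1)\times\R^d$ and a height $J>0$. Define the \emph{layer width}
\[
\Delta_{D,J}(\mu)=1\wedge\operatorname{ess\,inf}\big\{|x-x'| : (t,x),(t,x')\in D,\ |v_t^\mu(x)-v_t^\mu(x')|\ge J\big\}.
\]
The essential infimum refers to the measure $dt\,p_t^\mu(dx)\,p_t^\mu(dx')$ and is $+\infty$ over a null set. The width does not depend on the version of $v^\mu$.

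\subsection{Trajectories That Stay in a Support}

For a closed set $S\subset[0,1]\times\R^d$, call $n\in\R^{1+d}$ a \emph{normal} at $\xi\in S$ if $\xi$ is a nearest point of $S$ to $\xi+n$. Part (b) of the next lemma is the classical viability theorem of Nagumo in its normal form (see \cite{bony} and \cite[Chapter~4]{clsw}). We include the short proof.

\medskip\noindent\textbf{Lemma 1 (Tangency and Viability).} Let $v$ be continuous on $[0,1]\times\R^d$, let $b=(1,v)$, and let $S\subset[0,1]\times\R^d$ be the closure of its points with $0<t<1$.
\begin{itemize}
\item[(a)] Let $O\subset(0,1)\times\R^d$ be open. Suppose that a finite measure $P\ge0$ on $O$ has support $S\cap O$ and satisfies $\partial_tP+\nabla\cdot(vP)=0$ in $O$. Then $b(\xi)$ is orthogonal to every normal at every $\xi\in S\cap O$.
\item[(b)] Suppose that this orthogonality holds at all points of $S$ with $0<t<1$. Then from every point of $S$ with $t<1$, some integral curve of $b$ stays in $S$ for a positive time.
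\end{itemize}

\begin{proof}
(a) If $n$ is a normal at $\xi$, then $2\langle n,\xi'-\xi\rangle\le|\xi'-\xi|^2$ for $\xi'\in S$. Hence $\phi(\xi')=\langle n,\xi'-\xi\rangle-|\xi'-\xi|^2$ is at most $-\frac12|\xi'-\xi|^2$ on $S$. Test the equation against $(\phi+\epsilon)_+^2$ times a cutoff equal to $1$ near $\xi$. For small $\epsilon>0$ this gives
\[
\int(\phi+\epsilon)_+\langle b,\nabla\phi\rangle\,dP=0 .
\]
The measure $(\phi+\epsilon)_+P$ is nonzero and is carried by the ball of radius $\sqrt{2\epsilon}$ about $\xi$. Normalizing it and letting $\epsilon\to0$ gives $\langle b(\xi),n\rangle=0$.

(b) Let $\xi_0\in S$ have time $t_0\in(0,1)$, and let $|b|\le L$ within distance $1$ of $\xi_0$. Put $\tau=\frac12\min(1/L,1-t_0)$. For $kh\le\tau$ set $\xi_{k+1}=\xi_k+h\,b(\hat\xi_k)$, where $\hat\xi_k$ is a nearest point of $S$ to $\xi_k$. Then $|\hat\xi_k-\xi_0|\le2|\xi_k-\xi_0|\le1$. As long as $\hat\xi_k$ has time in $(0,1)$, orthogonality gives
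\[
\operatorname{dist}(\xi_{k+1},S)^2\le|\xi_k-\hat\xi_k+h\,b(\hat\xi_k)|^2\le\operatorname{dist}(\xi_k,S)^2+h^2L^2 .
\]
By induction, for small $h$ all these distances are $O(\sqrt h)$ and all $\hat\xi_k$ do have time in $(0,1)$. As $h\to0$, a subsequence of the polygons converges to an integral curve in $S$ of duration $\tau$. A point with $t_0=0$ is a limit of points of $S$ with positive time. The same $\tau$ works for all of these that are close enough, and we pass to a limit of their curves.
\end{proof}

\subsection{The Bimodal Case}

\noindent\textbf{Theorem 1 (A Rare Mode Forces a Jump).} Take any prior and any conditional path. Let $\nu_0,\nu_1$ be targets with $\nu_1(\supp\nu_0)<1$, and put $\mu_w=(1-w)\nu_0+w\nu_1$. Suppose that the path is regular at $\nu_0$, $\nu_1$ and $\mu_{1/2}$. Then there are a point $\xi_*\in(0,1)\times\R^d$ and a height $J>0$ such that, for every open neighborhood $D$ of $\xi_*$,
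\begin{equation}\label{eq:dini}
\sum_{k\ge1}\ \sup_{2^{-k-1}<w\le2^{-k}}\Delta_{D,J}(\mu_w)<\infty .
\end{equation}
In particular $\Delta_{D,J}(\mu_w)\to0$ as $w\to0$, so the fields $v^{\mu_w}$ are not equicontinuous in space near $\xi_*$.

\begin{proof}
Write $p^w_t,P^w,v^w$ for the objects attached to $\mu_w$, and use the regular versions for $w=0,\frac12,1$. Let $r=dP^1/dP^0\in[0,\infty]$, defined $(P^0+P^1)$-a.e. For $0<w<1$, equation \eqref{eq:marginal} gives
\begin{equation}\label{eq:post}
v^w=(1-\alpha_w)v^0+\alpha_wv^1\quad P^w\text{-a.e.},\qquad \alpha_w=\frac{r}{r+\lambda},\qquad\lambda=\frac{1-w}{w},
\end{equation}
with $\alpha_w=1$ where $r=\infty$. Let $P^1_\ac=\mathbf 1_{\{r<\infty\}}P^1$ be the part of $P^1$ that is absolutely continuous with respect to $P^0$. Define a distribution and an open set by
\[
\mathcal D=\partial_tP^1_\ac+\nabla\cdot(v^1P^1_\ac),\qquad O=\{\xi\in(0,1)\times\R^d: v^0(\xi)\ne v^1(\xi)\}.
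\]

\emph{Step 1: the support of $\mathcal D$ meets $O$.} Suppose that $\mathcal D=0$ in $O$, and let $S=\supp P^0$. The measure $\tilde P=P^0+P^1_\ac$ has support $S$. By \eqref{eq:post}, $v^{1/2}\tilde P=v^0P^0+v^1P^1_\ac$, so $\tilde P$ solves the continuity equation for $v^{1/2}$ in $O$. By Lemma~1(a), $(1,v^{1/2})$ is orthogonal to the normals of $S$ at points of $S\cap O$.

The inequality $|v^{1/2}-v^0|\le|v^1-v^0|$ holds $P^0$-a.e., hence on all of $S$ by continuity. So $v^{1/2}=v^0$ at the other points of $S$ with $0<t<1$. There the orthogonality follows from Lemma~1(a) applied to $(P^0,v^0)$. Thus Lemma~1(b) applies to $S$ and $v^{1/2}$.

Since $\mu_{1/2}(\supp\nu_0)<1$, there is a seed $z\in\supp p_0$ from which the solution $\gamma$ for $v^{1/2}$ is unique, exists on $[0,1]$, and ends at a point $y\notin\supp\nu_0$. Weak continuity of $p^0_t$ gives $(0,z)\in S$. Let $T$ be the largest time such that $(t,\gamma(t))\in S$ on $[0,T]$. If $T<1$, Lemma~1(b) continues $\gamma|_{[0,T]}$ inside $S$, and by uniqueness the continuation is $\gamma$. Hence $T=1$ and $(1,y)\in S$.

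Now choose $\epsilon>0$ with $\nu_0(B(y,2\epsilon))=0$, and $L>\epsilon$ with $|v^0|\le L$ on $[0,1]\times B(y,2\epsilon)$. An integral curve of $v^0$ that visits $B(y,\epsilon)$ after time $1-\epsilon/L$ ends in $B(y,2\epsilon)$. By superposition, $p_t^0(B(y,\epsilon))=0$ for $t>1-\epsilon/L$. This contradicts $(1,y)\in S$.

Fix $\xi_*\in O\cap\supp\mathcal D$, and put $a=|v^1(\xi_*)-v^0(\xi_*)|$ and $J=a/10$. Suppose that \eqref{eq:dini} fails for some $D$. We will show that $\mathcal D$ vanishes near $\xi_*$, which is a contradiction.

\emph{Step 2: some layers have little mass for their width.} Shrinking $D$ can only increase the widths. We may therefore take $D$ to be a ball about $\xi_*$ on which $v^0$ and $v^1$ are bounded by a constant $L$ and each oscillates by at most $a/100$. Keeping only the even or only the odd terms of \eqref{eq:dini}, we find weights with $w_{k+1}\le w_k/2$ and $\sum_k\Delta_k=\infty$, where $\Delta_k=\Delta_{D,J}(\mu_{w_k})$. Write $\alpha_k,\lambda_k$ for the corresponding quantities in \eqref{eq:post}. For almost every $(t,x,x')$ with both points in $D$ and $|x-x'|<\Delta_k$, equation \eqref{eq:post} gives
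\begin{equation}\label{eq:osc}
|\alpha_k(t,x)-\alpha_k(t,x')|\le\frac{J+a/100}{0.98\,a}<\frac18 .
\end{equation}
Let
\[
E_k=\{\tfrac18\le\alpha_k\le\tfrac78\}=\{\lambda_k/7\le r\le7\lambda_k\},\qquad m_k=P^1(E_k).
\]
Since $\lambda_{k+1}\ge2\lambda_k$, each point lies in at most six of the $E_k$, and $\sum_k m_k\le6$. So along a subsequence, to which we pass, $\Delta_k>0$ and $m_k/\Delta_k\to0$. Put $\epsilon_k=\min(\Delta_k/3,\sqrt{m_k}+1/k)$. Then
\begin{equation}\label{eq:small}
\epsilon_k\to0,\qquad m_k/\epsilon_k\to0 .
\end{equation}

\emph{Step 3: the flux through these layers tends to zero.} Let $\eta_k$ be a standard even mollifier on $\R^d$ of radius $\epsilon_k$. We work on a smaller concentric ball $D'$, with $k$ large. For $i=0,1$ put $f_i=p_t^i*\eta_k$ and $j_i=(v_t^ip_t^i)*\eta_k$. The $f_i$ are $C^1$ in $(t,x)$, the $j_i$ and their spatial derivatives are continuous, and $\partial_tf_i+\nabla\cdot j_i=0$. Moreover
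\begin{equation}\label{eq:moll}
|j_i|\le Lf_i,\qquad|\nabla f_i|\le p_t^i*|\nabla\eta_k|,\qquad|\partial_tf_i|\le L\,p_t^i*|\nabla\eta_k| .
\end{equation}
Off the set $Z=\{f_0=f_1=0\}$, define $\theta_k=f_1/(f_1+\lambda_kf_0)$. For a.e.\ $t$ we have $p_t^1=\alpha_k\,(p_t^1+\lambda_kp_t^0)$, so $\theta_k(t,x)$ is a weighted average of $\alpha_k(t,\cdot)$ over $B(x,\epsilon_k)$. By \eqref{eq:osc}, for a.e.\ $t$ and all $(t,x)\in D'\setminus Z$,
\begin{equation}\label{eq:close}
|\theta_k(t,x)-\alpha_k(t,x')|\le\tfrac18\qquad\text{for $(p^0_t+p^1_t)$-a.e. }x'\in B(x,\epsilon_k).
\end{equation}
For any first derivative $\partial$,
\begin{equation}\label{eq:dtheta}
f_1\,\partial\theta_k=\theta_k(1-\theta_k)\,\partial f_1-\lambda_k\theta_k^2\,\partial f_0 .
\end{equation}

Fix a $C^1$ function $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac34,1]$. Extend $\chi(\theta_k)f_1$ and $\chi(\theta_k)j_1$ by zero on $Z$. By \eqref{eq:moll} and \eqref{eq:dtheta}, the first is Lipschitz in $(t,x)$ and the second is Lipschitz in $x$. Hence
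\[
R_k=\partial_t\big(\chi(\theta_k)f_1\big)+\nabla\cdot\big(\chi(\theta_k)j_1\big)
\]
is a function that vanishes a.e.\ on $Z$. Off $Z$,
\[
|R_k|=\big|\chi'(\theta_k)\,(f_1\partial_t\theta_k+j_1\cdot\nabla\theta_k)\big|\le2L\,|\chi'(\theta_k)|\,\big((p_t^1+\lambda_kp_t^0)*|\nabla\eta_k|\big).
\]
If $\chi'(\theta_k(t,x))\ne0$, then \eqref{eq:close} gives $\frac18\le\alpha_k\le\frac78$ a.e.\ on $B(x,\epsilon_k)$. On that ball, therefore, $p_t^1+\lambda_kp_t^0\le8\,\mathbf 1_{E_k}p_t^1$. Integrating and using \eqref{eq:small},
\[
\int_{D'}|R_k|\le16L\,\|\chi'\|_\infty\,m_k\,\|\nabla\eta_k\|_{L^1}=O(m_k/\epsilon_k)\to0 .
\]

\emph{Step 4: passage to the limit.} For $\varphi\in C_c(D')$,
\[
\int\varphi\,\chi(\theta_k)f_1\,dx\,dt=\int\big[(\varphi\,\chi(\theta_k))*\eta_k\big]\,dP^1 .
\]
Where $r<\infty$ we have $\alpha_k\to0$, and where $r=\infty$ we have $\alpha_k=1$. By \eqref{eq:close} and Fubini's theorem, the bracket converges to $\varphi\,\mathbf 1_{\{r<\infty\}}$ at $P^1$-a.e.\ point. Dominated convergence gives $\chi(\theta_k)f_1\to P^1_\ac$ weakly in $D'$. The same computation with $v^1P^1$ gives $\chi(\theta_k)j_1\to v^1P^1_\ac$. Hence $\mathcal D=\lim R_k=0$ in $D'$, contrary to the choice of $\xi_*$.
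\end{proof}

\noindent\textbf{Remark (The Role of Uniqueness).} Uniqueness cannot be dropped. On the line, a H\"older field can collapse a bounded prior to the origin, after which the field $\operatorname{sign}(x)\sqrt{|x|}$ carries mass out to $-1$ or to $1$. This one field is optimal for all weights, but its ODE does not say which mode to sample.

\subsection{Implications for Regularity Assumptions}

Theorem~1 concerns a family of targets. A category argument turns it into a statement about single targets.

\medskip\noindent\textbf{Corollary 1 (No Modulus Serves All Targets).} Let $y_1,y_2,\dots\in K$ be distinct, let the path be regular at every finitely supported target, and let $\omega$ be any modulus. Give the targets carried by $\{y_i\}$ the total variation metric. For a residual set of these targets, no version of $v^\mu$ satisfies $|v^\mu_t(x)-v^\mu_t(x')|\le C\omega(|x-x'|)$ for all $t,x,x'$ with a finite $C$.

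\begin{proof}
For $C\in\mathbb N$, let $A_C$ be the set of targets for which the inequality holds a.e.\ for $dt\,p^\mu_t\otimes p^\mu_t$. If $\mu_n\to\mu$, then $P^{\mu_n}\to P^\mu$ and $v^{\mu_n}P^{\mu_n}\to v^\mu P^\mu$ in total variation, by \eqref{eq:marginal} and the energy bound. Along a subsequence, their densities with respect to $\sum_i2^{-i}P^{\delta_{y_i}}$ converge a.e. So at $P^\mu$-a.e.\ point the density of $P^{\mu_n}$ is eventually positive and $v^{\mu_n}\to v^\mu$. Thus $A_C$ is closed.

If $A_C$ had an interior point, it would have a finitely supported one, $\nu_0$. Choose $y_i\notin\supp\nu_0$. Then $(1-w)\nu_0+w\delta_{y_i}\in A_C$ for all small $w$. For any $D$ and $J$ the layer widths of these targets are bounded below, contradicting Theorem~1. So each $A_C$ is nowhere dense, and Baire's theorem applies.
\end{proof}

Theorem~1 also constrains approximation. Once $\Delta_{D,J}(\mu_w)<1$, a network that is within $J/4$ of $v^{\mu_w}$ in $L^\infty(P^{\mu_w})$ has spatial Lipschitz constant at least $J/(2\Delta_{D,J}(\mu_w))$.

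\subsection{Splitting One Mode into Two}

We turn to the construction. Fix a modulus $\omega$ and a nondecreasing function $\ell:(0,1]\to(0,\infty)$ with
\begin{equation}\label{eq:conditions}
\int_0^1\frac{dr}{\omega(r)}<\infty,\qquad\int_0^1\frac{\ell(w)}{w}\,dw<\infty .
\end{equation}
Write $\Omega(h)=\int_0^hdr/\omega(r)$ and $e(s)=\operatorname{dist}(s,\mathbb Z)$. The path will be a sequence of moves. Each has its own parameter $s$, and slows to a halt where its Lipschitz constant may blow up.

\medskip\noindent\textbf{Lemma 2 (The Clock).} Let $A,h,\kappa>0$. Let $V_s(x)$ be continuous on $(0,1)\times\R^d$, with $|V_s|\le Ah$ and $\Lip V_s\le A/(\kappa\,e(s))$. Let $s(t)$ be the inverse of $t(s)=\int_0^sh\,d\sigma/\omega(h\,e(\sigma))$. Then $t(1)\le2\Omega(h)$, the field $v_t=\dot s(t)V_{s(t)}$ extends continuously by zero to both end times, and
\[
|v_t|\le A\,\omega(h),\qquad|v_t(x)-v_t(x')|\le2A\,\omega(|x-x'|/\kappa).
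\]

\begin{proof}
We have $t(1)=2\Omega(h/2)$ and $\dot s=\omega(he)/h$, where $e=e(s)$. So $|v_t|\le A\omega(he)$, which tends to zero at both ends. Also $|v_t(x)-v_t(x')|\le2A\,\omega(he)\min\{1,|x-x'|/(\kappa he)\}$. By concavity and monotonicity, $\omega(a)\min(1,b/a)\le\omega(b)$.
\end{proof}

The first kind of move is a \emph{rearrangement}. Let $H:\R^d\to\R^d$ act on each coordinate by an increasing homeomorphism, and move each point $x$ along $(1-s)x+sH(x)$. The velocity $V_s$ is continuous and bounded by $\sup|H(x)-x|$. The increments $X=x-x'$ and $Y=H(x)-H(x')$ satisfy $\langle X,Y\rangle\ge0$, so
\begin{equation}\label{eq:mono}
|(1-s)X+sY|^2\ge e(s)^2\big(|X|^2+|Y|^2\big)\ge e(s)^2|Y-X|^2 .
\end{equation}
Hence $\Lip V_s\le1/e(s)$. If $H$ is bi-Lipschitz, $\Lip V_s$ is also bounded uniformly in $s$.

The second kind of move is a \emph{fork}. We first normalize $\ell$. Replace it by the larger function $\tilde\ell(w)=\sup_{w'}\min(1,w/w')\,\ell(w')$. This preserves \eqref{eq:conditions}, since $\tilde\ell(2^{-k})\le\sum_{j=0}^k2^{j+1-k}\ell(2^{-j})$. After multiplying by a constant, we may assume that
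\begin{equation}\label{eq:normal}
\ell(w)\text{ and }w/\ell(w)\text{ are nondecreasing},\qquad\int_0^{1/2}\frac{\ell(w)}w\,dw=1 .
\end{equation}
Then $\ell$ is continuous, $\ell(\frac12)\le1$ and $\ell(1)\le2$. Put $\kappa(w)=\ell(\min(w,1-w))$ for $0<w<1$, and $\kappa(0)=\kappa(1)=1$.

\medskip\noindent\textbf{Lemma 3 (The Fork).} There are weakly continuous curves of probability densities $q_s^\pm$ on $[-3,3]$, $0\le s\le2$, solving the continuity equation with velocities $U_s^\pm$, such that $q_0^\pm$ is uniform on $[-1,1]$ and $q_2^\pm$ is uniform on $\pm[1,3]$. For each $w\in[0,1]$ there is a field $V^w_s$ on $\R$, jointly continuous for $s\notin\mathbb Z$, such that
\begin{gather*}
V_s^w\,\big(wq_s^++(1-w)q_s^-\big)=wU_s^+q_s^++(1-w)U_s^-q_s^-,\\
|V_s^w|\le2,\qquad\Lip V_s^w\le\frac{10}{\kappa(w)\,e(s)} .
\end{gather*}
Near each point $(s,x)$ outside $\{0,1\}\times\{0,\pm1,\pm2\}$, the field is Lipschitz in $x$ uniformly in $s$.

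\begin{proof}
\emph{The edge profile.} Let $\zeta$ be the symmetric random variable on $[-1,1]$ whose distribution function $G$ satisfies
\[
G^{-1}(a)=-1+\int_0^a\frac{\ell(b)}b\,db,\qquad0<a\le\tfrac12 .
\]
On $(-1,1)$ we have $G'=\bar G/\ell(\bar G)$, where $\bar G=\min(G,1-G)$. By \eqref{eq:normal}, $G'\le G/\ell(G)$ and $G'/G$ is nonincreasing.

Let $M(x)=\E[\zeta\mid\zeta\le x]$ for $x>-1$, and $M(x)=-1$ for $x\le-1$. This function is continuous, takes values in $[-1,0]$, and vanishes for $x\ge1$. On $(-1,1)$ we have $M(x)=x-G(x)^{-1}\int_{-1}^xG$, so
\[
0\le M'(x)=\frac{G'(x)}{G(x)^2}\int_{-1}^xG\le\frac1{G(x)}\int_{-1}^xG'=1 ,
\]
where we used the monotonicity of $G'/G$. Thus $M$ is $1$-Lipschitz.

\emph{The two branches.} Put $g=g(s)=s(1-s)_+$. Let $q^\pm_s$ be the density of $W\pm s+g(s)\zeta$, where $W$ is uniform on $[-1,1]$ and independent of $\zeta$. Its velocity is the conditional mean of $\pm1+g'(s)\zeta$ given the position. For $1<s<2$ this is $U_s^\pm=\pm1$. For $0<s<1$ it is
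\[
U_s^+(x)=1+g'(s)\Big[M\Big(\frac{x+1-s}{g}\Big)-M\Big(\frac{1+s-x}{g}\Big)\Big],\qquad U_s^-(x)=-U_s^+(-x).
\]
The two terms in the bracket vary on disjoint intervals, and $e(s)/2\le g\le e(s)$. Hence $|U_s^\pm|\le2$ and $\Lip U_s^\pm\le2/e(s)$. Take $V^0=U^-$ and $V^1=U^+$.

\emph{The mixture.} Let $0<w<1$ and $\bar w=\min(w,1-w)$. For $1<s<2$ the branches are separated by the gap $(1-s,s-1)$, and we let $V_s^w(x)$ be $x/(s-1)$ clipped to $[-1,1]$. For $0<s<1$ put
\[
F(x)=G\Big(\frac{x+1-s}g\Big),\qquad\alpha(x)=\frac{wF(x)}{wF(x)+(1-w)F(-x)},\qquad V_s^w=\alpha U_s^++(1-\alpha)U_s^- .
\]
Since $g\le1-s$, we have $F=1$ on $[0,\infty)$, so the denominator is positive everywhere. Since $g\le s$, we have $q_s^\pm(x)=\frac12F(\pm x)$ on $[-1,1]$. For $x\ge1$ we have $q_s^-=0$ and $\alpha=1$, and for $x\le-1$ we have $q_s^+=0$ and $\alpha=0$. So $\alpha$ is the posterior probability of the branch $+$, which gives the mixture identity.

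For $x\le0$ with $0<F(x)<1$,
\[
0\le\alpha'\le\frac1g\cdot\frac{F}{\ell(F)}\cdot\frac{w(1-w)}{(wF+1-w)^2}.
\]
If $F\ge\bar w$, the right side equals $\alpha(1-\alpha)/(g\,\ell(F))\le1/(g\,\ell(\bar w))$. If $F<\bar w$, the second factor is at most $\bar w/\ell(\bar w)$ and the third is at most $1/\bar w$, which gives the same bound. The case $x\ge0$ is symmetric. Hence $\Lip\alpha\le2/(\kappa(w)e(s))$. Together with $|U^+-U^-|\le4$, this proves the bound on $\Lip V^w_s$.

Finally, for $s$ near $0$ or $1$, the field $V_s^w$ is locally constant outside the $2e(s)$-neighborhood of $\{0,\pm1,\pm2\}$. Near $s=2$ it is uniformly Lipschitz. This proves the last assertion.
\end{proof}

\subsection{One Path for All Targets}

\noindent\textbf{Theorem 2 (Continuity for Every Target, with the Optimal Modulus).} Let $K=[-1,1]^d$ and let $p_0$ be uniform on $[-\frac12,\frac12]^d$. Let $\omega$ be a modulus and let $\ell:(0,1]\to(0,\infty)$ be nondecreasing. The following are equivalent.
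\begin{itemize}
\item[(i)] Both integrals in \eqref{eq:conditions} are finite.
\item[(ii)] There are a conditional path that is regular at \emph{every} probability measure on $K$, and a constant $C$, such that
\begin{equation}\label{eq:main}
|v_t^\mu(x)-v_t^\mu(x')|\le C\,\omega\Big(\frac{|x-x'|}{\ell(w)}\Big)\qquad(t\in[0,1],\ x,x'\in\R^d)
\end{equation}
whenever $\mu$ is finitely supported and all its atoms have weight at least $w$.
\end{itemize}
Under (i), such a path also exists for the prior $\mathcal N(0,I)$, except that \eqref{eq:main} holds after an initial stage in which the field is smooth and independent of the target.

\begin{proof}
\emph{Necessity.} Apply Theorem~1 to two distinct point masses. By \eqref{eq:main}, there is $c>0$ with $\Delta_{D,J}(\mu_w)\ge\min(1,c\,\ell(w))$ for $w\le\frac12$. So $\sum_k\ell(2^{-k})<\infty$, and the second integral is finite. If the first integral were infinite, Osgood's theorem would make the time-one map of $v^{\mu_{1/2}}$ continuous. It would then map the connected set $\supp p_0$ onto two points, which is impossible.

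\emph{Sufficiency.} We may assume \eqref{eq:normal}, since enlarging $\ell$ strengthens \eqref{eq:main} and a constant factor in $\ell$ only changes $C$.

Starting from $K$, halve all boxes along the coordinates $1,\dots,d$ in cyclic order. Each $y\in K$ is assigned to a nested sequence of boxes, with ties broken upward, and $\mu(B)$ denotes the mass assigned to $B$. The \emph{core} of a box is the concentric box with half its side lengths. The prior is uniform on the core of $K$.

\emph{A splitting step.} Consider one generation of boxes, about to be halved along coordinate $i$. Their half-side is $h$ in that direction and at least $h/2$ in the others. Suppose that the conditional law for each $y$ is uniform on the core of its box. We make it uniform on the core of the child box of $y$, in two stages.

First, a piecewise linear rearrangement in coordinate $i$ maps each core interval $c_i+\frac h2[-1,1]$ affinely onto $c_i+\frac h4[-1,1]$, where $c$ is the center of the box. It is the identity outside the intervals $(c_i-h,c_i+h)$.

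Second, we run the fork in the variable $4(x_i-c_i)/h$, leaving the other coordinates fixed. The law for $y$ follows the branch $\pm$ if $y$ is assigned to the child $B^\pm$. It ends on $c_i\pm[\frac h4,\frac{3h}4]$, as required. Throughout, it stays in the concentric box of relative size $\frac34$. Let $\chi_B$ be an $(8/h)$-Lipschitz function with values in $[0,1]$ that equals $1$ there and vanishes outside $B$. The laws attached to different boxes have disjoint supports. So by Lemma~3, a version of the marginal velocity for any target $\mu$ is
\begin{equation}\label{eq:glue}
\sum_B\frac h4\,V_s^{w_B}\Big(\frac{4(x_i-c_i)}h\Big)\chi_B(x)\,\mathbf e_i,\qquad w_B=\frac{\mu(B^+)}{\mu(B)},
\end{equation}
with $w_B=0$ if $\mu(B)=0$. This field is bounded by $h/2$. Its Lipschitz constant is at most $12/(\kappa\,e(s))$, where $\kappa=\min_B\kappa(w_B)>0$.

A splitting step thus consists of three unit intervals of $s$. We run each with the clock of Lemma~2 at scale $h$. The clock does not depend on $\mu$, and the step takes time at most $6\Omega(h)$.

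\emph{Finite total time.} These times need not be summable over the generations, so we perform the splitting steps on shrunken copies. Choose integers $0=k_0<k_1<\cdots$ and ratios $\rho_n\in(0,\frac12]$ with
\[
\sum_n\Omega(2^{-k_n})<\infty,\qquad\sum_n(k_{n+1}-k_n)\,\Omega(\rho_n)<\infty .
\]
Round $n$ begins with each conditional law uniform on the core of a cube $B$ of generation $dk_n$, whose half-side is $2^{-k_n}$. Let $\Lambda_B$ be the homothety of ratio $\rho_n$ about the center of $B$. The round has three parts.
\begin{enumerate}
\item Apply a rearrangement that agrees with $\Lambda_B$ on the core of each $B$.
\item Perform the next $d(k_{n+1}-k_n)$ splitting steps on the images under $\Lambda_B$ of $B$ and its descendants. The images again form a product of families of nonoverlapping intervals, so the description above applies, with $h\le\rho_n$.
\item Apply a rearrangement that agrees with $\Lambda_B^{-1}$ on the resulting cores.
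\end{enumerate}
The cores lie in the interior of $B$. So the maps in parts 1 and 3 can be taken piecewise linear in each coordinate, preserving each $B$ and fixing coordinates outside $[-1,1]$. We run them with the clock at scale $2^{-k_n}$. The round takes time at most $4\Omega(2^{-k_n})+6d(k_{n+1}-k_n)\Omega(\rho_n)$. The total time is finite, and we rescale it to $1$.

During round $n$, the conditional law for $y$ stays in the cube of generation $dk_n$ assigned to $y$. It therefore converges to $\delta_y$. By Lemma~2 with $A=\max(12,\sqrt d)$, all velocities in round $n$ are $O(\omega(2^{-k_n}))$, uniformly in the target. We have thus defined a conditional path.

\emph{Continuity and the modulus.} For any $\mu$, Lemma~2 shows that $v^\mu$ is continuous during each move and vanishes at the junctions. It tends to zero uniformly as $t\to1$. So it is continuous on $[0,1]\times\R^d$. If $\mu$ is finitely supported with atoms of weight at least $w$, then every $w_B$ lies in $\{0,1\}\cup[w,1-w]$. Lemma~2 then applies to every move with $\kappa=\ell(w)/2$, which gives \eqref{eq:main}.

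\emph{Uniqueness.} Let $\mu$ be arbitrary. The junction times $t_j$, including $0$, accumulate only at $1$. Near each point of $[0,1)\times\R^d$ the field $v^\mu$ is Lipschitz in $x$ uniformly in $t$, except at points $(t_j,x)$ with $x$ in a finite union of hyperplanes depending on $j$. Each $p^\mu_{t_j}$ has a density. So the random integral curve given by superposition almost surely avoids all exceptional points. By local uniqueness for Lipschitz fields, such a curve is the only solution from its starting point. The path is therefore regular at $\mu$.

\emph{The Gaussian prior.} Begin with $\dot x_i=-\vartheta(t)x_i^3$, where $\vartheta\ge0$ is a smooth bump of integral $2$. This stage has finite energy and maps $z_i$ to $z_i/\sqrt{1+4z_i^2}\in(-\frac12,\frac12)$. Then apply the increasing rearrangement of each coordinate to the uniform law on $(-\frac12,\frac12)$, extended by the identity and run with the clock at scale $1$. This map is a diffeomorphism of the open interval. So the only new exceptional points lie on the hyperplanes $x_i=\pm\frac12$ at the two ends of the move. Continue with the path above and rescale time.
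\end{proof}

A \emph{data set of size $n$} is a target $\frac1n\sum_{i=1}^n\delta_{y_i}$ on $[-1,1]^d$, with repetitions allowed.

\medskip\noindent\textbf{Corollary 2 (The Optimal H\"older Constant for Data Sets).} Let $0<\beta<1$, and let $(L_n)$ be positive and nondecreasing. There are a prior and a conditional path, regular at every target, whose optimal fields have spatial $\beta$-H\"older constant $O(L_n)$ uniformly over times and data sets of size $n$, if and only if
\[
\sum_{n\ge1}\frac1{n\,L_n^{1/\beta}}<\infty .
\]
Thus $(\log n)^\beta(\log\log n)^{2\beta}$ is attainable and $(\log n\,\log\log n)^\beta$ is not.

\begin{proof}
If the sum is finite, apply Theorem~2 with $\omega(r)=r^\beta$ and $\ell(w)=L_{\lceil1/w\rceil}^{-1/\beta}$. Conversely, $(1-2^{-k})\delta_a+2^{-k}\delta_b$ is a data set of size $2^k$, and its layer width is at least $\min(1,cL_{2^k}^{-1/\beta})$. Theorem~1 and Cauchy condensation show that the sum is finite.
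\end{proof}

The upper bound does not depend on the distances between the data points.

\section{An Explicit Example}

The jump of Theorem~1 can be read off from the fork. At $s=\frac12$ we have $g=\frac14$ and $g'=0$, so the branches move with velocities $\pm1$. For $x\ge0$,
\[
V^w_{1/2}(x)=\frac{w-(1-w)\,G(2-4x)}{w+(1-w)\,G(2-4x)} .
\]
For each $0<w<1$ this is a Lipschitz function. As $w\to0$ it converges to $-1$ for $x<\frac34$, while it equals $1$ for $x\ge\frac34$. The point $\frac34$ is the edge of the support of the common mode, and it lies inside the support of the rare mode. With $w'=w/(1-w)$ small, the field climbs from $-\frac12$ to $\frac12$ over an interval of length
\[
\frac14\int_{w'/3}^{3w'}\frac{\ell(a)}a\,da\asymp\ell(w).
\]
These intervals are disjoint for $w=10^{-k}$, and all lie in one edge of finite length. This is the geometric meaning of \eqref{eq:dini}.

\section{Discussion and Alternative Approaches}

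\subsection{Proposed Remedies}

Several remedies are discussed in \cite{sha}. The following ones leave Theorem~1 in force.

\textbf{Multimodal priors:} The theorem allows any prior that is fixed before the weights are known.

\textbf{Extra dimensions and manifolds:} The dimension is arbitrary. The proof uses uniqueness only among curves that stay in $\supp P^{\mu_{1/2}}$, so it also covers flows on a closed submanifold of $\R^d$.

\textbf{Other losses:} The theorem applies to every loss whose minimizer is the conditional mean, such as a Bregman divergence. We make no claim about losses with other minimizers.

\subsection{Related Work}

Cornish et al.\ \cite{cornish} showed that topological mismatch forces the bi-Lipschitz constants of approximating normalizing flows to diverge. Salmona et al.\ \cite{salmona} bounded from below the Lipschitz constant of generators of multimodal laws. Those arguments depend on the geometry of the prior, and they do not restrict H\"older velocity fields, which can tear a connected set.

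For Gaussian paths, Wan et al.\ \cite{wan} proved well-posedness before the terminal time and identified the terminal blow-up. Kunkel \cite{kunkel} and St\'ephanovitch \cite{steph} obtained Lipschitz estimates for such paths. Schedules that reduce the Lipschitz constant are designed in \cite{tsimpos,chen}, and Lemma~2 is a time change in the same spirit. Tsimpos, Sharp and Marzouk \cite{tsm} proved that straight flows with independent endpoints cannot reach targets with disconnected support. To our knowledge, earlier work gives neither an obstruction for all conditional paths and all moduli, nor a path that is continuous up to $t=1$ and exact for all targets on a cube.

Several of our tools come from the theory of transport equations. Step~3 of Theorem~1 is a mollification argument in the style of DiPerna and Lions \cite{dl}. Colombo and Kumar \cite{ck} construct fields with an arbitrary non-Osgood modulus, in order to produce non-uniqueness on a set of positive measure. The device of shrinking, acting at a small scale and expanding again was used by Bauer and Maor \cite{bm} to bound the diameter of diffeomorphism groups.

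\subsection{Optimal Transport Conditional Flow Matching}

Sha suggested that the discontinuity might persist under optimal transport couplings \cite{tong}. The exact optimal coupling, run with the clock of Lemma~2, escapes Theorem~1. This follows from the classical estimate \eqref{eq:mono} for monotone maps \cite[Chapter~8]{villani}.

Take the prior and a target as in Theorem~2, and let $\phi$ be a convex Brenier potential on $\R^d$ with $\partial\phi\subset K$. For $0<s<1$, every point is uniquely of the form $(1-s)x+sy$ with $y\in\partial\phi(x)$. Assigning it the velocity $y-x$ gives a $1/e(s)$-Lipschitz field whose integral curves are these segments. Project its values onto the ball of radius $3\sqrt d$. This changes nothing on the transported mass or near $\{0\}\times K$. For any $\omega$ with $\Omega(1)<\infty$, Lemma~2 now gives the modulus $C\omega$ for all targets at once. The solution is unique from every seed in $K$ at which $\phi$ is differentiable. The loss of equicontinuity is therefore a cost of using conditional paths that do not depend on the target.

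\section{Conclusion}

With a suitable conditional path, flow matching generates every target on a cube exactly by a continuous field. No path upgrades this to a fixed modulus of continuity, because a rare mode always produces a layer of fixed height and vanishing width. For discrete targets, the two integrals in \eqref{eq:conditions} decide which bounds of the form \eqref{eq:main} can hold.

These results concern the exact population minimizer and uniform norms. They do not bound the $L^2$ training error, and we have not tested the constructed path numerically.

\subsection{Future Directions}

\textbf{Minibatch couplings:} With a fixed batch size, the marginal path depends polynomially on $w$, whereas our proof uses linear dependence. We do not know whether Theorem~1 survives.

\textbf{The height of the jump:} The height $J$ depends on the path. It would be useful to know how it trades off against the kinetic energy of the path.

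\end{document}
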